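\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathptmx}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{Learning near-optimal multi-step prediction bounds\\ in polynomial time without excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an unknown single-input, single-output linear system driven by amplitude-bounded disturbances of unknown size and coloring. Two numbers are known: a bound $n$ on the order and on the number of disturbance channels, and a bound $Y$ on the coefficients and signals. We give a deterministic online algorithm that issues intervals for the measured output $p$ steps ahead. Their half-width is at most $1+\eta$ times the best error that any predictor could guarantee if it knew the system, or the resolution $1/Y$ if that is larger. On every trajectory, at most $\mathrm{poly}(n,p,1/\eta,\log Y,\log T)$ of the first $T$ intervals are violated. The number of real arithmetic operations is polynomial in these quantities and $T$. No excitation, stochastic model or stability margin is needed. With the factor $2+\eta$ in place of $1+\eta$, the number of violations is bounded independently of $T$. For any factor below $2$, no deterministic algorithm has such a bound uniformly over systems.
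\end{abstract}

\section{Introduction}\label{S:intro}

Terzi, Fagiano, Farina and Scattolini \cite{TFFS18,TFFS19} learn multi-step predictors by linear programming, together with the error bounds needed in robust receding horizon control. Their guarantees require that the data become dense in the set of all trajectories, and that two inflation factors be large enough. Neither condition can be checked, and data collected in closed loop need not satisfy the first. They suggest an adaptive version, in which the bounds are corrected when they are violated, as future work.

This paper develops such a method and compares it with the best predictor that knows the system. The difficulty is memory. A nearly optimal predictor may have to look back over the slowest time constant of the system, which is unknown and can be arbitrarily long. Long linear models have many parameters, while compact models lead to nonconvex problems.

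The existing methods meet this difficulty in different forms. Dead-zone and bounding algorithms \cite{Yak66,FH82}, and their uses in control \cite{Sok85,Ho21}, need no excitation. When they are applied to a long linear model, their mistake bounds grow with the number of parameters or with a power of the signal-to-noise ratio. A majority vote \cite{Lit88} over a grid of systems takes time exponential in $n$. The Set Membership results in \cite{LF20,Li24,Zeng25} rely on informative data or random noise. Online learning of linear systems \cite{HSZ17,HLSZZ18,Ghai20,MH25,RAH26} controls a cumulative loss, which does not give a near-optimal bound on individual errors. Estimates that are uniform in the pole locations are known for free responses in Gaussian noise \cite{Ost24}.

Our main result, Theorem~\ref{T:main}, attains the optimal bound within a factor $1+\eta$ in polynomial time, given bounds on the order and on the magnitudes. The number of violations is polylogarithmic in the elapsed time and in the magnitudes, and does not depend on the damping. We know of no earlier polynomial-time method with this guarantee, even in the measurement-noise setting of \cite{TFFS18}. Corollary~\ref{C:finite} and Theorem~\ref{T:lower} then show that $2$ is the threshold factor above which the dependence on time disappears.

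The new step is Proposition~\ref{P:structure}. It writes a near-optimal predictor as a short multi-step model plus an average of Laguerre models from a fixed list. Each term of the average has an output of the size of the \emph{disturbances}, up to a polynomial factor, however large the signals are. The other tools are known and are credited where they are used.

\section{Problem formulation}\label{S:problem}

Let $\zeta$ be the unit delay, and set all signals to zero at negative times. The input $u$ and the measured output $y$ satisfy
\begin{equation}\label{E:plant}
A(\zeta)y(k)=B(\zeta)u(k)+\sum_{i=1}^m C_i(\zeta)w_i(k),\qquad k\ge n.
\end{equation}
The first $n$ samples are free, so the initial condition is arbitrary. We write $C=(C_1,\dots,C_m)$ and assume $C\ne0$. A noise-free system is covered by taking $C$ very small and $w=0$.

\begin{assumption}\label{A:system} (System)
The unknown real polynomials $A,B,C_i$ have degree at most $n$, and $m\le n$, where $n\ge2$ is known. Moreover $A(0)=1$, $B(0)=0$, and $|w_i(k)|\le1$ for all $i,k$.\hfill$\square$
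\end{assumption}

\begin{assumption}\label{A:size} (Magnitudes)
A known number $Y\ge2$ bounds $|u(k)|$, $|y(k)|$ and the absolute values of the coefficients of $A,B,C_i$.\hfill$\square$
\end{assumption}

The setting of \cite{TFFS18}, where $y=z+d$ with $|d|\le\overline d$, is the case $m=1$, $C_1=\overline dA$ with stable $A$. The process disturbance of \cite{TFFS19} adds a constant $C_2$. Filtered noise is also included. The system may be unstable, as long as the signals obey Assumption~\ref{A:size}. The input may be produced by any feedback law, and the disturbances by an adversary.

Fix a horizon $p\ge1$. We use the regressor of \cite{TFFS18},
\[
\varphi_p(k)=[y(k),\dots,y(k-o+1),\,u(k-o+1),\dots,u(k+p-1)]^T,
\]
with order $o=5(n+1)^3p$. At time $k$ the algorithm issues a bound $\tau(k)$ and a model
\begin{equation}\label{E:model}
\hat y(k+p)=\theta(k)^T\varphi_p(k)+h(k).
\end{equation}
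Here $\tau(k)$, $\theta(k)$ and $h(k)$ depend only on outputs up to time $k$ and inputs up to time $k-1$. The prediction is therefore affine in the planned inputs. There is a \emph{violation} at $k$ if
\[
|y(k+p)-\hat y(k+p)|>\tau(k),
\]
where \eqref{E:model} is evaluated at the inputs actually applied.

\medskip\noindent
\textbf{Problem 1} Under Assumptions \ref{A:system} and \ref{A:size} alone, compute in polynomial time models \eqref{E:model} and bounds $\tau(k)$ that have few violations, with $\tau(k)$ never much larger than the best bound available when the system is known.\hfill$\square$

\section{Learning multi-step prediction models online}\label{S:learning}

The solution has five steps.
\begin{enumerate}
\item Characterize the optimal error bound.
\item Represent every near-optimal predictor with a fixed family of regressors.
\item Learn such a representation when a valid bound is given.
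\item Learn the bound.
\item Limit the memory, to obtain a guarantee for all time.
\end{enumerate}
We identify sequences with power series in $\zeta$. The symbol $\|f\|$ denotes the sum of the absolute values of the coefficients, added over the entries if $f$ is a row. The letter $c$ denotes universal positive integers, which may differ between statements.

\subsection{Optimal error bound}

Call a real polynomial $q$ \emph{admissible} if $qA\equiv1\pmod{\zeta^p}$. It defines the multi-step model $(1-qA)y+qBu$. After a finite transient, the error of this model is $qCw$, which is at most $\|qC\|$ in absolute value. For $L\in\{p,p+1,\dots\}\cup\{\infty\}$, put
\[
E_p(L)=\inf\{\|qC\|:\ q\text{ admissible},\ \deg q\le L\},\qquad E_p^*=E_p(\infty).
\]
The following is an instance of the classical optimality of linear estimators \cite{TW80}.

\begin{lemma}\label{L:optimal}
At every time and for every input, any predictor of $y(k+p)$ has worst-case error at least $E_p^*$ over the trajectories of \eqref{E:plant}. This includes nonlinear predictors that know $A,B,C$, all inputs, and all outputs up to time $k$.
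\end{lemma}
\begin{proof} See the appendix. \end{proof}

For example, let $A=1-\rho\zeta$ with $0<\rho<1$, and $C=\overline dA$. Then $qA$ vanishes at $1/\rho$, so $E_p(L)=\overline d(1+\rho^{L+1})$ and $E_p^*=\overline d$. Even this first-order system needs a memory of order $1/(1-\rho)$.

\subsection{A fixed family of regressors}

Fix $\eta\in(0,1]$ and a finite $L\ge p$, and put
\[
Z=\Big\lceil\frac{np}{\eta}\log_2(2LY)\Big\rceil,\qquad K_1=Z^{c_1},\quad K_2=Z^{c_2},\quad K=Z^{c_3}.
\]
The universal integers $c_1<c_2<c_3$ are chosen in the appendix. Consider the grid of poles
\[
a=(1-2^{-j})e^{2\pi\mathrm il/2^j},\qquad 0\le j\le\lceil\log_2(K_1L)\rceil,\quad 0\le l<2^j,
\]
and the all-pass filters $X_a=(\zeta-\bar a)/(1-a\zeta)$. Let $\delta$ be the unit impulse at time $0$, and let $N=(n+1)K_2^5$.

An index $g=(a,t)$ consists of a grid point and a delay $0\le t\le L+o$. The regressor $\psi_g(k)$ collects the real and imaginary parts of
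\[
(\zeta^{t+j}X_a^i\,x)(k),\qquad x\in\{y,\zeta u,\delta\},\quad 0\le i\le N,\quad 0\le j\le n.
\]
This is a delayed Laguerre network \cite{Wah91} with a complex pole. For $c_3$ large enough, the following hold:
\begin{itemize}
\item there are at most $KL^2\le e^K$ indices;
\item $\varphi_p$ and all $\psi_g$ have dimension at most $K$ and Euclidean norm at most $2^K$;
\item $Y\le2^K$.
\end{itemize}
The norm bound uses $\|X_a\|\le3$.

\begin{proposition}\label{P:structure}
Let Assumptions \ref{A:system} and \ref{A:size} hold, let $q$ be admissible, and put $E=\|qC\|$. Let $\mathcal T=[o,\infty)$ if $\deg q\le L$, and $\mathcal T=[o,L]$ otherwise. There are a vector $\theta^0$ and finitely many triples $(\pi_i,g_i,\vartheta_i)$, with $\pi_i\ge0$ and $\sum_i\pi_i=1$, such that for all $k\in\mathcal T$
\begin{align}
\Big|y(k+p)-\varphi_p(k)^T\theta^0-\sum_i\pi_i\,\psi_{g_i}(k)^T\vartheta_i\Big|&\le(1+\eta)E,\label{E:fit}\\
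|\psi_{g_i}(k)^T\vartheta_i|&\le KE\quad\text{for every }i.\label{E:small}
\end{align}
The vectors $\theta^0$ and $\vartheta_i$ have Euclidean norm at most $2^K$.
\end{proposition}
\begin{proof} See the appendix. \end{proof}

The essential property is \eqref{E:small}. In a partial fraction expansion, the individual terms can be much larger than their sum. Here each term is small on its own, so the regressors $\psi_g$ can be trained separately.

\subsection{Learning with a given error bound}\label{SS:fixed}

By \emph{recursive least squares} (RLS) we mean the recursion that starts from $S=2^{-4K}I$ and $\vartheta=0$, and processes a regressor $\psi$ and a target $t$ by
\[
S\leftarrow S+\psi\psi^T,\qquad \vartheta\leftarrow\vartheta+S^{-1}\psi\,(t-\psi^T\vartheta).
\]
Fix $\tau\ge1/Y$ and put $\Lambda=10K^2\tau/\eta$. The learner keeps one RLS estimate $\theta$ for $\varphi_p$. For each $g$ it keeps an RLS estimate $\vartheta_g$ and a weight $\omega_g$, initially $1$.

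\emph{Prediction.} Let $h_g(k)$ be $\psi_g(k)^T\vartheta_g$ clipped to $[-\Lambda,\Lambda]$. Issue the bound $\tau$ and the model \eqref{E:model} with
\[
h(k)=\sum_g\omega_gh_g(k)\Big/\sum_g\omega_g .
\]

\emph{Update.} When $y(k+p)$ arrives, update if and only if $k\ge o$, there is a violation at $k$, and the learner has been neither updated nor restarted since it issued that prediction. Let $\sigma=\pm1$ be the sign of $y(k+p)-\hat y(k+p)$.
\begin{enumerate}
\item Update $\theta$ with regressor $\varphi_p(k)$ and target $y(k+p)-h(k)+2\Lambda\sigma$.
\item Update each $\vartheta_g$ with regressor $\psi_g(k)$ and target $\Lambda\sigma$.
\item Multiply each $\omega_g$ by $\exp\big(-(h_g(k)-\Lambda\sigma)^2/(8\Lambda^2)\big)$.
\end{enumerate}
The large targets make the squared loss nearly linear on the scale of \eqref{E:small}. For a linear loss, matching the best single term is enough to match any average of terms.

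\begin{lemma}\label{L:updates}
Let $q$ and $\mathcal T$ be as in Proposition~\ref{P:structure}, and let $\tau\ge\max\{1/Y,(1+\eta)^2\|qC\|\}$. If all updates concern times in $\mathcal T$, there are at most $10^6K^{10}$ of them.
\end{lemma}
\begin{proof} See the appendix. \end{proof}

\subsection{Learning algorithm and main result}

The algorithm takes $n,Y,p,\eta$ and a memory limit $L\in\{p,p+1,\dots\}\cup\{\infty\}$. Let $L_k$ be the smaller of $L$ and the least power of two that is at least $\max\{k,p\}$. An \emph{epoch} is a maximal interval of times on which $L_k$ is constant.
\begin{enumerate}
\item At the start of each epoch, build the regressors with parameters $L_k$ and $\eta/7$ from the stored data. Restart the learner of Section~\ref{SS:fixed} with these parameters and $\tau=1/Y$.
\item At each time, first update if required, and then predict.
\item Whenever the number of updates since the last restart exceeds $10^6K^{10}$, multiply $\tau$ by $1+\eta/7$ and restart the learner.
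\end{enumerate}

\begin{theorem}\label{T:main}
Let Assumptions \ref{A:system} and \ref{A:size} hold, and let $\eta\in(0,1]$. For $T\ge p$ put
\[
V(T)=\Big(\frac{np}{\eta}\log_2\big(2Y\min\{T,L\}\big)\Big)^{c}.
\]
On every trajectory:
\begin{enumerate}
\item $\tau(k)\le\max\{1/Y,(1+\eta)E_p(L)\}$ for all $k$;
\item there are at most $V(T)$ violations at times $k\le T$;
\item each step $k\le T$ takes at most $\min\{T,L\}^2\,V(T)$ operations on real numbers, counting exponentials as operations.
\end{enumerate}
In particular, $L=\infty$ gives $\tau(k)\le\max\{1/Y,(1+\eta)E_p^*\}$.
\end{theorem}
\begin{proof} See the appendix. \end{proof}

\subsection{A guarantee for all time}

With finite $L$, the number of violations stops growing. The next result shows that one value of $L$ serves all systems, at the cost of a factor $2+\eta$.

\begin{theorem}\label{T:memory}
Let Assumption \ref{A:system} hold and let $\eta\in(0,1]$. If $L\ge p(2/\eta)^{cn}$, then $E_p(L)\le(2+\eta)E_p^*$.
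\end{theorem}
\begin{proof} See the appendix. \end{proof}

This $L$ is exponential in $n$, but only $\log L$ enters the number of violations. Applying Theorems \ref{T:main} and \ref{T:memory} with $\eta/4$ gives the following.

\begin{corollary}\label{C:finite}
Under Assumptions \ref{A:system} and \ref{A:size}, for $\eta\in(0,1]$, the algorithm can be tuned from $n,Y,p,\eta$ so that $\tau(k)\le\max\{1/Y,(2+\eta)E_p^*\}$ for all $k$, and the total number of violations over infinite time is at most $(np\,\eta^{-1}\log_2Y)^c$. The cost of step $k$ is polynomial in $n,p,1/\eta,\log Y$ and $k$.
\end{corollary}

\subsection{Extensions: noise-free output and control}

The target in \cite{TFFS18} is the noise-free output $z$. It can be predicted accurately if the noise approaches its bounds. The input still needs no excitation.

\begin{corollary}\label{C:z}
Let Assumptions \ref{A:system} and \ref{A:size} hold with $y=z+d$, $C=\overline dA$, $A$ stable and $\overline d\ge1/Y$. Suppose that, conditionally on the past data and on $z(k)$, each of the events $\pm d(k)\ge(1-\eta)\overline d$ has probability at least $\pi_0>0$. With $L=\infty$, the expected number of $k\le T$ such that $|z(k+p)-\hat y(k+p)|>2\eta\overline d$ is at most $V(T)/\pi_0$.
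\end{corollary}
\begin{proof}
Truncations of $1/A$ show that $E_p^*=\overline d$, so $\tau(k)\le(1+\eta)\overline d$. At each time counted, a violation therefore occurs with conditional probability at least $\pi_0$. Sum over $k$ and use Theorem~\ref{T:main}.
\end{proof}

We also obtain a worst-case counterpart of the self-tuning regulator \cite{AW73}. Suppose that the delay is $p$ and that the sign of the first input coefficient is known, say $B=B_p\zeta^p+B_{p+1}\zeta^{p+1}+\cdots$ with $B_p>0$. By the proof of Lemma~\ref{L:optimal}, no causal controller can guarantee a tracking error below $E_p^*$.

In this case the vector $\theta^0$ constructed in the appendix does not use $u(k+1),\dots,u(k+p-1)$, so we delete these entries from $\varphi_p$. Given a reference $y^r(k+p)$, choose $u(k)\in[u_-,u_+]$ with $\hat y(k+p)=y^r(k+p)$ if possible. Otherwise choose $u_+$ if all available predictions are too low, and $u_-$ if they are all too high.

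\begin{corollary}\label{C:control}
Suppose that this closed loop satisfies Assumptions \ref{A:system} and \ref{A:size}, and let $L=\infty$. For all but $V(T)$ times $k\le T$, one of the following holds:
\begin{enumerate}
\item $|y(k+p)-y^r(k+p)|\le\max\{1/Y,(1+\eta)E_p^*\}$;
\item $u(k)$ is saturated, and no other value in $[u_-,u_+]$ would have given a smaller error at time $k+p$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose there is no violation at $k$. If the prediction equals the reference, the first case holds. If all predictions are too low, then $y(k+p)<y^r(k+p)+\tau(k)$. Either the first case holds, or the output is below the reference although $u(k)=u_+$ maximizes it. The remaining case is symmetric.
\end{proof}

For a stable system, Assumption~\ref{A:size} holds in this loop once $Y$ is large enough.

\section{Lower bounds}\label{S:lower}

Two examples show that both logarithms in Theorem~\ref{T:main} are needed, and that the constant $2$ in Corollary~\ref{C:finite} cannot be lowered. Both are stable systems with measurement noise only, as in \cite{TFFS18}, with $\overline d=E_p^*=1$.

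\begin{theorem}\label{T:lower}
Consider any deterministic predictor, with unlimited computing power.
\begin{enumerate}
\item For each $\gamma\in[1,2)$ there is $R>1$, depending only on $\gamma$, with the following property. For every $T\ge p$, there are a system and a trajectory with $n=Y=2$ on which the error exceeds $\gamma E_p^*$ at least $\lfloor\log_R(T/p)\rfloor$ times up to time $T$.
\item For all $\gamma\ge1$, $n\ge2$ and $Y\ge2$, there are a system and a trajectory on which the error exceeds $\gamma E_p^*$ at least $n\lfloor\log_{2\gamma+1}Y\rfloor$ times.
\end{enumerate}
In both cases Assumptions \ref{A:system} and \ref{A:size} hold.
\end{theorem}
\begin{proof} See the appendix. \end{proof}

\section{Conclusions}

Given bounds on the order and on the magnitudes, near-optimal multi-step error bounds can be learned in polynomial time from any trajectory. The assumptions of dense data and sufficient inflation are replaced by a count of violations. A bound on this count that is uniform over time and systems exists above the factor $2$, and does not exist below it for deterministic algorithms.

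The result has three limitations. The exponents are large and the cost per step grows with the elapsed time, so we make no claim of practical efficiency. The operation count assumes exact real arithmetic. Finally, the theorem validates the predictions used by a constrained controller, but does not guarantee that its optimization problem remains feasible.

\section*{Appendix}

\subsection*{Preliminaries}

Write $[f]_t$ for the part of $f$ of degree less than $t$, and $|f|_\infty$ for the maximum modulus on the unit circle. If $f$ is a ratio of polynomials of degree at most $r$, with no pole in the closed unit disc, then
\begin{equation}\label{E:BD}
\|f\|\le(2r+1)|f|_\infty .
\end{equation}
This is the inequality of Boyd and Doyle \cite{BD87}. It also holds for complex coefficients. Indeed, the Hankel matrix $(f_{i+j+1})_{i,j\ge0}$ has rank at most $r$ and operator norm at most $|f|_\infty$. Its main diagonal and its first superdiagonal therefore each have absolute sum at most $r|f|_\infty$.

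By the Fej\'er--Riesz theorem there is a real polynomial
\[
W=W(0)\prod_{i=1}^n(1-\lambda_i\zeta),\qquad W(0)>0,\quad|\lambda_i|\le1,
\]
with $|W|^2=\sum_i|C_i|^2$ on the unit circle. Put $F=C/W$. Then $\sum_i|F_i|^2=1$ on the circle, and $F$ has no pole in the closed disc. By \eqref{E:BD}, $\|F_i\|\le2n+1$. For a polynomial $b$ we have $b=\sum_i(bF_i)\overline{F_i}$ on the circle. Hence
\begin{equation}\label{E:white}
\|F\|\le n(2n+1),\qquad \|b\|\le(2n+1)\|bF\| .
\end{equation}

The next lemma combines a weighted Blaschke product, as in the proof of Sch\"affer's bound in \cite{Nik06}, with the tensor power argument used in \cite{Bar12}.

\begin{lemma}\label{L:notch}
Let $r\ge1$ and $D=\binom{n+r}{r}$. There is a real polynomial multiple $Q$ of $W$ such that
\[
Q\equiv1\pmod{\zeta^p},\qquad\deg Q\le4D^3p,\qquad\|Q\|\le1+(9D)^{1/(2r)}.
\]
\end{lemma}
\begin{proof}
Take any $\mu_1,\dots,\mu_D$ in the closed unit disc. Put $R^2=1+1/D$, $\ell=4D^2$ and
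\[
U(\zeta)=\prod_{j=1}^D(1-\mu_j\zeta)\sum_{i<\ell}(\mu_j\zeta/R^2)^i .
\]
Then $U(0)=1$ and $\deg U\le4D^3$. For $|x|\le R$, the maximum principle gives $|(1-x)/(1-x/R^2)|\le R$, and also $|x/R^2|^\ell\le4^{-D}$. So $|U|\le R^D(1+4^{-D})^D<3$ on $|\zeta|=R$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\|U-1\|\le3\Big(\sum_{t\ge1}R^{-2t}\Big)^{1/2}=3\sqrt D .
\]

Let $\mathcal X$ be the space of two-sided sequences annihilated by $W_p=\prod_i(1-\lambda_i^p\zeta)$. Products of $r$ elements of $\mathcal X$ span a shift-invariant space of dimension at most $D$. The eigenvalues of the forward shift on this space are products of the $\lambda_i^p$, so they lie in the closed disc. Some $U$ as above therefore annihilates $x^r$ for every $x\in\mathcal X$. It follows that
\[
|x(0)|\le(3\sqrt D)^{1/r}\max_{1\le t\le4D^3}|x(-t)|,\qquad x\in\mathcal X.
\]
By the Hahn--Banach theorem there is a polynomial $Q_0$ of degree at most $4D^3$, with $Q_0(0)=1$ and $\|Q_0-1\|\le(9D)^{1/(2r)}$, such that $(Q_0x)(0)=0$ on $\mathcal X$. Since $\mathcal X$ is shift-invariant, $W_p$ divides $Q_0$. Since $W_p$ is real, we may take real parts of the coefficients. Now $Q(\zeta)=Q_0(\zeta^p)$ has the stated properties.
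\end{proof}

\subsection*{Proof of Lemma \ref{L:optimal}}

Let $q_0=[1/A]_p$. The admissible polynomials are those congruent to $q_0$ modulo $\zeta^p$. Thus $E_p^*$ is the $\ell_1$ distance from $q_0C$ to the span of $\{\zeta^jC:j\ge p\}$.

By duality there is $w$ on $(-\infty,k+p]$ with $|w_i|\le1$, such that $Cw=0$ up to time $k$ and $(q_0Cw)(k+p)=E_p^*$. Let $y=0$ up to time $k$, and continue it by $Ay=Cw$. Then $y(k+p)=(q_0Ay)(k+p)=E_p^*$. Restrict $(y,w)$ to nonnegative times, and add it with either sign to a disturbance-free trajectory with the given input. The two resulting trajectories provide the same data, and their outputs at $k+p$ differ by $2E_p^*$.\hfill$\square$

\subsection*{Proof of Proposition \ref{P:structure}}

Write $x\lesssim x'$ if $x\le Z^cx'$. Call a nonnegative number \emph{moderate} if it is at most $2^{Z^c}$.

We have $\|q_0\|\le(1+Y)^p$ and $\deg q_0\le L$. If $\|q_0C\|<E$, it suffices to prove the result for $q_0$. So we may assume $E\le(1+Y)^p\|C\|$. Since $\|C\|\le n(n+1)Y$ and $\|C\|\le2^nW(0)\|F\|$, both $E$ and $E/W(0)$ are moderate.

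By \eqref{E:plant}, at all nonnegative times,
\begin{equation}\label{E:v}
v:=Cw=Ay-Bu-P\delta,
\end{equation}
where $P$ has degree less than $n$ and moderate coefficients. Put $\nu=Fw$. Then $v=W\nu$ and $|\nu(k)|\le\|F\|\lesssim1$.

\medskip\noindent\emph{Step 1: the short model.}
Let $b=qW$. Then $bF=qC$, so $\|b\|\lesssim E$ by \eqref{E:white}. Take $Q$ from Lemma~\ref{L:notch} with $r=1$, and put
\[
q_1=\frac QW\,[b]_p,\qquad b_2=\frac{Q[b]_p-b}{\zeta^p}.
\]
The polynomial $q_1$ is admissible, because $q_1\equiv q\pmod{\zeta^p}$. Its degree is less than $4(n+1)^3p+p$. The polynomial $b_2$ is divisible by $W$, and $\|b_2\|\lesssim E$.

Exact division of a polynomial of degree $j$ by $1-\lambda_i\zeta$ multiplies its norm by at most $j+1$. Hence $\|q_1\|$ is moderate. Let $\theta^0$ collect the coefficients of the model $(1-q_1A)y+q_1Bu$. This model has order at most $o$, and $\theta^0$ has moderate norm. For $k\ge o$ the term $q_1P\delta$ vanishes at $k+p$, so
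\begin{equation}\label{E:split}
y(k+p)-\varphi_p(k)^T\theta^0=(q_1v)(k+p)=(qCw)(k+p)+(b_2\nu)(k).
\end{equation}
The first term on the right is at most $E$ in absolute value. It remains to represent $b_2\nu$.

\medskip\noindent\emph{Step 2: a partition of unity.}
For $0<s\le1/n$, consider the notch filters (cf.\ \cite{Neh85})
\[
H_s=\prod_{l=1}^nf_l,\qquad f_l=\frac{1-\lambda_l\zeta}{1-(1-s)\lambda_l\zeta},
\]
and put
\[
G_{i,s}=\frac{s}{1-(1-s)\lambda_i\zeta}\,H_s .
\]
We have $|f_l|_\infty\le2/(2-s)\le1+1/n$. By \eqref{E:BD}, $\|H_s\|\lesssim1$ and $\|G_{i,s}\|\lesssim1$. Each coefficient of $H_s$ is a polynomial in $s$, and $H_0=1$. Differentiating in $s$ gives the coefficientwise identity
\begin{equation}\label{E:unity}
1=H_{1/n}+\sum_{i:\lambda_i\ne0}\lambda_i\zeta\int_0^{1/n}G_{i,s}\,\frac{ds}{s}.
\end{equation}

Let $\|\cdot\|'$ be $\|\cdot\|$ if $\deg q\le L$. Otherwise, let it be the same sum restricted to degrees at most $L$. In both cases $|(f\nu)(k)|\lesssim\|f\|'$ for $k\in\mathcal T$. We claim that
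\begin{equation}\label{E:tail}
\Big\|\frac{b_2}{1-(1-s)\lambda_i\zeta}\Big\|'\lesssim E\min\Big\{L,\frac1{1-|\lambda_i|}\Big\}.
\end{equation}
Summing a geometric series gives the second bound. It also gives the first when the sum is restricted. If $\deg q\le L$, then $\deg b_2<L+o$. In that case divide $b_2$ exactly by $1-\lambda_i\zeta$ and use $\|f_i\|\le2$. This proves \eqref{E:tail}.

Multiply \eqref{E:unity} by $b_2$, and discard from the $i$th integral the range
\[
s<s_i:=\max\{1/L,\,1-|\lambda_i|\}/K_1 .
\]
By \eqref{E:tail}, this changes $(b_2\nu)(k)$ by $\lesssim E/K_1$ on $\mathcal T$, with an exponent independent of $c_1$. Fix $c_1$ so that $K_1\ge\max\{5,n\}$ and the change is at most $\eta E/3$. In the remaining ranges,
\begin{equation}\label{E:range}
s\ge\frac1{K_1L},\qquad1-|\lambda_i|\le K_1s.
\end{equation}
Their total measure under $ds/s$ is at most $n\ln(K_1L)\lesssim1$.

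\medskip\noindent\emph{Step 3: moving the poles near one grid point.}
Fix $G=G_{i,s}$ satisfying \eqref{E:range}, and choose $j$ with $s/2<2^{-j}\le s$. Choose a grid point $a$ of modulus $1-2^{-j}$ whose argument is nearest to that of $\lambda_i$. Rotating $\zeta$ preserves all norms, so we may assume $a>0$. Put $\mu=(1-s)\lambda_i$ and $\kappa=s/(1-\mu\zeta)$. Then $|1-\mu|\le(1+K_1+\pi)s\le2K_1s$. On the unit circle,
\begin{equation}\label{E:kappa}
|\kappa|\le1,\qquad|\kappa|\,|1-\zeta|\le3K_1s .
\end{equation}

Let $K_2\ge2K_1$, and call $l$ \emph{far} if $|1-\lambda_l|>K_2^2s$. If a far index exists, then $s':=K_2s<1$. For each far $l$, replace the factor $f_l$ of $G$ by
\[
\tilde f_l=\frac{1-\lambda_l\zeta}{1-\lambda_l}\,\tilde\kappa,\qquad\tilde\kappa=\frac{s'}{1-(1-s')\zeta}.
\]
Call the result $G'$. The replacement keeps every factor of $W$ in the numerator.

On the circle, $|\tilde\kappa|\le1$, $|\tilde\kappa||1-\zeta|\le2s'$ and $|1-\tilde\kappa|\le|1-\zeta|/s'$. Since
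\[
\tilde f_l-\tilde\kappa=\tilde\kappa\,\frac{\lambda_l(1-\zeta)}{1-\lambda_l},
\]
we get $|\tilde f_l-\tilde\kappa|\le2/K_2$. Hence $|\tilde f_l|\le1+1/n$, and \eqref{E:kappa} gives $|\kappa||\tilde f_l-1|\le(2+3K_1)/K_2$.

Next put $\mu_l=(1-s)\lambda_l$. For far $l$ we have $|\mu-\mu_l|\ge(K_2^2-1-2K_1)s\ge2K_2s$. So one of $|1-\mu\zeta|$ and $|1-\mu_l\zeta|$ is at least $K_2s$, and both are at least $s$. Therefore
\[
|\kappa||f_l-1|\le\frac{s^2}{|1-\mu\zeta||1-\mu_l\zeta|}\le\frac1{K_2}.
\]
Replacing one factor at a time gives $|G-G'|_\infty\le4enK_1/K_2$. Both functions have degree at most $n+1$, so \eqref{E:BD} gives
\begin{equation}\label{E:move}
\|G-G'\|\lesssim1/K_2,
\end{equation}
with an exponent independent of $c_2$. Moreover,
\begin{equation}\label{E:form}
G'=\frac{\alpha W}{\prod_{l=0}^n(1-\beta_l\zeta)},\qquad
|\alpha|\le\frac{s^{-n}}{W(0)},\quad1-|\beta_l|\ge s,\quad|1-\beta_l|\le2K_2^2s .
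\end{equation}

\medskip\noindent\emph{Step 4: passing to a Laguerre network.}
Write $X=X_a$ and $\beta_l'=(\beta_l-a)/(1-a\beta_l)$. Then
\[
1-\beta_l\zeta=\frac{(1-a\beta_l)(1-\beta_l'X)}{1+aX},\qquad
1-|\beta_l'|^2=\frac{(1-a^2)(1-|\beta_l|^2)}{|1-a\beta_l|^2}\ge\frac1{18K_2^4}.
\]
Put $\ell=K_2^5$ and
\[
\tilde G=G'\prod_{l=0}^n\big(1-(\beta_l'X)^\ell\big).
\]
The first identity shows that $\tilde G/W$ is a polynomial in $X$ of degree at most $N$. The second gives $|\beta_l'|^\ell\le e^{-K_2/36}$. The function $\tilde G-G'$ has degree at most $(n+1)(\ell+1)$. For large $c_2$, \eqref{E:BD} bounds its norm by a universal multiple of $n^2K_2^5e^{-K_2/36}$. With \eqref{E:move},
\begin{equation}\label{E:approx}
\|G-\tilde G\|\lesssim1/K_2,\qquad\|\tilde G\|\lesssim1,
\end{equation}
again with exponents independent of $c_2$.

By \eqref{E:range} and \eqref{E:form},
\begin{equation}\label{E:coef}
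|\tilde G/W|_\infty\le(2K_1L)^{2n+1}/W(0).
\end{equation}
Since $X$ maps the circle onto itself, this also bounds the coefficients of $\tilde G/W$ as a polynomial in $X$.

For the remaining term $G=H_{1/n}$, take $a=0$ and $G'=G$. Its parameters $\beta_l=(1-1/n)\lambda_l$ have modulus at most $1-1/n$. The same construction gives $\tilde G$ satisfying \eqref{E:approx} and \eqref{E:coef}.

\medskip\noindent\emph{Step 5: assembling the terms.}
The integrands kept in Step 2 are continuous in $\ell_1$. Replace their integrals by Riemann sums, changing $(b_2\nu)(k)$ by at most $\eta E/3$. Expand $b_2$ in powers of $\zeta$. Only delays up to $L+o$ matter on $\mathcal T$. This gives a finite sum of terms $\xi\,\zeta^tG\nu$, with complex coefficients $\xi$ of total absolute value $M_0\lesssim E$.

Replace each $G$ by $\tilde G$. By \eqref{E:approx}, we can fix $c_2$ so that this changes the sum by at most $\eta E/3$. Take real parts. We have approximated $b_2\nu$ on $\mathcal T$, within $\eta E$, by a convex combination of the signals
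\[
M_0\,\mathrm{Re}\Big(\frac{\xi}{|\xi|}\zeta^t\tilde G\nu\Big)
=M_0\,\mathrm{Re}\Big(\frac{\xi}{|\xi|}\zeta^t\,\frac{\tilde G}{W}\,(Ay-Bu-P\delta)\Big),
\]
where the equality is \eqref{E:v}. If $M_0=0$, use the zero signal.

The left side shows that each signal is $\lesssim E$ in absolute value. The right side shows that it equals $\psi_{(a,t)}^T\vartheta$ for some $\vartheta$. This vector has moderate norm, by \eqref{E:coef} and because $E/W(0)$ is moderate. Now fix $c_3$ large enough and use \eqref{E:split}.\hfill$\square$

\subsection*{Proof of Lemma \ref{L:updates}}

Consider the first $M\ge1$ updates. All sums below run over them. We use two standard facts on RLS \cite{AW01,CBL06}. Let $\hat\vartheta$ and $\chi=\psi^TS^{-1}\psi$ be evaluated before each update. The minimum of the regularized least-squares cost increases at that update by $(t-\psi^T\hat\vartheta)^2/(1+\chi)$, and $\det S$ is multiplied by $1+\chi$. Since $2^{-2K}\le\tau^2$, for every $\vartheta$ of norm at most $2^K$ we obtain
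\begin{equation}\label{E:rls}
\sum\frac{(t-\psi^T\hat\vartheta)^2}{1+\chi}\le\sum(t-\psi^T\vartheta)^2+\tau^2,
\qquad
\sum\frac{\chi}{1+\chi}\le J,
\end{equation}
where $J=K\ln(1+2^{6K}M)\ge K$.

Fix a term $f=\psi_{g_i}^T\vartheta_i$ of Proposition~\ref{P:structure}, so that $|f|\le K\tau$. The clipped squared error $(h_{g_i}-\Lambda\sigma)^2$ is at most the unclipped one, and at most $4\Lambda^2$. Average these two bounds with weights $1/(1+\chi)$ and $\chi/(1+\chi)$. Then \eqref{E:rls} gives
\[
\sum(h_{g_i}-\Lambda\sigma)^2\le\sum(f-\Lambda\sigma)^2+5\Lambda^2J .
\]
The function $\exp(-x^2/(8\Lambda^2))$ is concave for $|x|\le2\Lambda$. Each update therefore multiplies the total weight by at most $\exp(-(h-\Lambda\sigma)^2/(8\Lambda^2))$. The total weight starts at no more than $e^K$ and is always at least $\omega_{g_i}$. Hence
\[
\sum(h-\Lambda\sigma)^2\le\sum(f-\Lambda\sigma)^2+13\Lambda^2J .
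\]
Expand the squares and average over $i$ with weights $\pi_i$. With $\bar f=\sum_i\pi_i\psi_{g_i}^T\vartheta_i$, this gives
\begin{equation}\label{E:bank}
\sum\big[h^2+2\Lambda\sigma(\bar f-h)\big]\le MK^2\tau^2+13\Lambda^2J .
\end{equation}

Now apply \eqref{E:rls} to $\theta$, comparing it with $\theta^0$. The residual of the learner is $y-\hat y+2\Lambda\sigma$, whose absolute value exceeds $2\Lambda+\tau$. So the left side is at least
\[
(2\Lambda+\tau)^2(M-J)\ge M(4\Lambda^2+4\Lambda\tau)-9\Lambda^2J .
\]
The residual of $\theta^0$ is $2\Lambda\sigma+\varepsilon+\bar f-h$. By \eqref{E:fit}, $|\varepsilon|\le\tau/(1+\eta)\le(1-\eta/2)\tau$. Since $|\varepsilon+\bar f|\le2K\tau$, the square of this residual is at most
\[
4\Lambda^2+4\Lambda\tau-2\eta\Lambda\tau+8K^2\tau^2+2\big[h^2+2\Lambda\sigma(\bar f-h)\big].
\]
Together with \eqref{E:bank}, these bounds give
\[
M(2\eta\Lambda\tau-10K^2\tau^2)\le36\Lambda^2J .
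\]
Substitute $\Lambda=10K^2\tau/\eta$, and use $1/\eta\le K$ and $J\le K(5K+\sqrt M)$. We obtain $M\le360K^5(5K+\sqrt M)$, which implies $M\le10^6K^{10}$.\hfill$\square$

\subsection*{Proof of Theorem \ref{T:main}}

\emph{Proof of claim 1).} Take any admissible $q$ of degree at most $L$. If $L_k<L$ in an epoch, all its times satisfy $k\le L_k$. If $L_k=L$, then $\deg q\le L_k$. So Lemma~\ref{L:updates} applies between any two restarts. Once $\tau\ge(1+\eta/7)^2\|qC\|$, the bound is not increased again in that epoch. Therefore $\tau\le\max\{1/Y,(1+\eta/7)^3\|qC\|\}$. Take the infimum over $q$, and use $(1+\eta/7)^3\le1+\eta$.

\emph{Proof of claim 2).} We have $E_p(L)\le\|q_0C\|\le n(n+1)(1+Y)^{p+1}$. The number of values taken by $\tau$ in an epoch is therefore polynomial in $Z$. Each value accounts for at most $10^6K^{10}+1$ updates. There are at most $2+\log_2\min\{T,L\}$ epochs up to time $T$, and $L_k\le2\min\{T,L\}$ in each.

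A violation has $k<o$, or causes an update, or concerns a prediction that was pending at an update or restart. At most $p$ predictions are pending at any time. Multiplying these counts proves the claim.

\emph{Proof of claim 3).} A step involves at most $KL_k^2$ regressors of dimension at most $K$, and $O(K^3)$ operations for each. At the start of an epoch, $O(K_1L_k)$ cascades of $N$ first-order filters are run over at most $L_k+1$ stored samples. Both costs satisfy the stated bound.\hfill$\square$

\subsection*{Proof of Theorem \ref{T:memory}}

Put $x=16\lceil\eta^{-2}\rceil$ and apply Lemma~\ref{L:notch} with $r=nx$. Then $D\le(e(1+x))^n$, and
\[
\frac{\ln(9D)}{2r}\le\frac{4+\ln(1+x)}{2x}\le\frac1{\sqrt x}\le\frac\eta4 .
\]
So $\|Q\|\le2+\eta/2$. The row $QF=(Q/W)C$ is a polynomial of degree at most $\ell=4D^3p+n$.

Let $q$ be admissible, and put $E=\|qC\|$, $b=qW$ and $J=\lceil5n(2n+1)^2/\eta\rceil$. For some $t\in\{\ell,2\ell,\dots,J\ell\}$, the coefficients of $b$ with indices in $[t-\ell,t)$ have absolute sum at most $\|b\|/J$. Put $q'=(Q/W)[b]_t$. Since $t\ge p$, this polynomial is admissible. Its degree is at most $(J+1)\ell\le p(2/\eta)^{cn}$.

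In degrees below $t$, the row $q'C=[b]_tQF$ agrees with $QqC$. In degrees at least $t$, it involves only the selected block of coefficients of $b$. By \eqref{E:white},
\[
\|q'C\|\le\|Q\|\Big(E+\frac{\|b\|\,\|F\|}{J}\Big)\le\Big(2+\frac\eta2\Big)\Big(1+\frac\eta5\Big)E\le(2+\eta)E .
\]
Take the infimum over $q$.\hfill$\square$

\subsection*{Proof of Theorem \ref{T:lower}}

\emph{Proof of claim 1).} Fix $\gamma<\gamma'<2$, an angle $\alpha\in(0,\pi/2)$ with $\cos\alpha>\gamma'-1$, and an integer $R\ge2\pi/\alpha$. Let $t_j=pR^j$ for $1\le j\le\lfloor\log_R(T/p)\rfloor$. Use $u=0$, and let $y=0$ except at these times. Set $y(t_j)=\sigma_j\gamma'$, choosing the sign $\sigma_j$ so that the prediction error is at least $\gamma'$.

We construct nested intervals of length $2\alpha/t_j$ on which $\sigma_j\cos(\omega t_j)\ge\cos\alpha$. The first exists trivially. On the $j$th interval, $\omega t_{j+1}$ sweeps a length of at least $4\pi$, so the next exists for either sign. Take $\omega$ in all these intervals, and take $\rho\in(0,1)$ with $\rho^T\cos\alpha\ge\gamma'-1$.

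The free response $z(k)=\rho^k\cos(\omega k)$ then satisfies $|y(k)-z(k)|\le1$ for all $k$. So the data come from the stable system $A=C=1-2\rho\cos\omega\,\zeta+\rho^2\zeta^2$, $B=\zeta$, for which $E_p^*=1$.

\emph{Proof of claim 2).} Let $R=2\gamma+1$, $J=\lfloor\log_RY\rfloor$ and $A=C=1$. Let
\[
B=\sum_{i=1}^nB_i\zeta^i,\qquad B_i=2\gamma\sum_{l=1}^J\sigma_{il}R^{-l},
\]
with signs $\sigma_{il}$ to be chosen. Then $|B_i|\le1$. For $1\le j\le J$, apply an impulse of height $R^j$ at time $p+(j-1)n$. For $1\le i\le n$, report $i$ steps later the output
\[
2\gamma\sum_{l\le j}\sigma_{il}R^{j-l}.
\]
This has absolute value at most $Y$, and differs from $B_iR^j$ by at most $2\gamma/(R-1)=1$. Report zero at all other times. The sign $\sigma_{ij}$ does not affect earlier data, so it can be chosen to make the error at least $2\gamma$. This happens $nJ$ times.\hfill$\square$

\end{document}
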